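# Adaptive confidence bands for the covariance function of an arbitrary stationary Gaussian sequence

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M10; Secondary 62G15, 42C05.

*Key words and phrases.* Covariance function, honest confidence bands, adaptation, Gauss quadrature.

**Abstract.** From $n$ consecutive observations we construct a confidence band for the covariances at lags $0,\dots,K$, where $K\le n/3$. The band uses no prior information on the spectrum and keeps its level for every zero mean stationary Gaussian sequence. No interval for the variance with this guarantee can be shorter in order than $\rho_n$, the Euclidean norm of the Gauss quadrature weights of the spectral measure. For every $\eta\in(0,1]$, the width of our band is, with prescribed probability, at most a constant times $\log^5(n/\eta)$ times the largest value of $\rho_{n-2K}$ obtainable by moving spectral mass a distance at most $\eta$. Adaptation to $\rho_n$ itself at all processes is shown to be impossible. For some processes with nearly singular covariance matrices, the band is narrower than the standard deviation of the sample variance by a power of $n$.

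## 1 Introduction

We observe $X_0,\dots,X_{n-1}$, $n\ge2$, from a zero mean stationary Gaussian sequence with covariances $r_k$ and $r_0>0$. Inference on $r_k$ is normally based on

$$\widehat r_k=\frac1{n-k}\sum_{s=0}^{n-k-1}X_sX_{s+k},$$

and $\sigma_k^2=\operatorname{Var}\widehat r_k$ is taken as the measure of attainable accuracy. Call a confidence set *honest* if it has level $1-\alpha$, at the given $n$, for every such sequence. We ask how narrow an honest band can be at a given process, and whether one procedure can reach that width without knowing the process.

Giurcanu and Spokoiny (2002) obtained finite sample bands around $\widehat r_k$ for lags up to $n/3$. They assume summable covariances, and their critical values involve unknown characteristics of the process. Asymptotic bands under weak dependence are given by Xiao and Wu (2011) and by Zhang, Paparoditis and Politis (2021). Anastasiou and Kley (2023) bound the error of the normal approximation explicitly. Under regularity conditions on the spectral density, estimators of this type are asymptotically efficient; see Hasminskii and Ibragimov (1986) and the survey by Ginovyan and Taqqu (2021). For some other parameters, such as the spectral density at a point, uniformly valid sets are nearly uninformative (Pötscher, 2002).

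We measure the difficulty at an individual process by a number $\rho_n$, defined in Section 2. This follows the viewpoint of Cai, Low and Xia (2013) in shape constrained regression. A two point argument shows that no honest interval for $r_0$ is shorter in order than $\rho_n$. This number can be far smaller than $\sigma_0$, because some processes can be extrapolated far beyond the observed stretch.

The main result is that one honest band, with no tuning parameter, adapts to $\rho_n$. For lags up to $K\le n/3$, its width is at most of order

$$\log^5(n/\eta)\ \sup_\nu\rho_{n-2K}(\nu),$$

where $\nu$ runs over the spectra within distance $\eta$ of the true one. This holds for every process and every $\eta\in(0,1]$, for instance $\eta=n^{-100}$. If the spectral measure satisfies a Markov inequality with a constant polynomial in $n$, the supremum can be dropped. In general it cannot. We know of no earlier adaptive result of this kind.

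The obstacle is that the extrapolating filters depend on about $n$ unknown parameters and can amplify errors exponentially. They must be selected and checked on one trajectory of length $n$. The key step is Proposition 3.1, which bounds the variances of a whole class of filters simultaneously from one observation, with no dependence on the condition number.

The result concerns what is statistically possible. Its constants are large, and no fast algorithm is claimed. Exact stationarity is assumed, and a gain over $\sigma_0$ by a power of $n$ requires a nearly singular covariance matrix (Proposition 2.2).

Section 2 introduces $\rho_n$. Section 3 gives the bound for filters, and Section 4 defines the estimator. The main theorems are in Section 5 and three examples in Section 6. All proofs are in Section 7.

## 2 Some properties of the optimal accuracy

Let $\mu$ be the image of the spectral measure under $\theta\mapsto x=\cos\theta$. Then $r_k=\int T_k\,d\mu$, where $T_k(\cos\theta)=\cos k\theta$. Every finite nonzero measure on $[-1,1]$ arises in this way. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

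Put $m=\lceil n/2\rceil$. The Gauss quadrature of $\mu$ is the measure $\sum_{j=1}^m\lambda_j\delta_{x_j}$ that has the same moments as $\mu$ up to order $2m-1$. If $\mu$ has fewer than $m$ support points, we take $\mu$ itself. Define

$$\rho_n(\mu)=\Big(\sum_j\lambda_j^2\Big)^{1/2}.$$

Always $r_0/\sqrt m\le\rho_n\le r_0$, and white noise attains the lower bound.

**Proposition 2.1.** *For every honest interval $I$ for $r_0$ and every $\mu$,*

$$\mathbf P_\mu\big(|I|\ge\rho_n(\mu)/2\big)\ge3/4-2\alpha .$$

The bound applies even to intervals designed for one particular $\mu$. The next statement limits the possible gain over the sample variance.

**Proposition 2.2.** *If the covariance matrix of the sample has smallest eigenvalue $v_{\min}>0$, then*

$$\sigma_0^2\le C\rho_n^2(\mu)\log(2nr_0/v_{\min}).$$

Let $\mathcal U_\eta(\mu)$ be the set of measures on $[-1,1]$ that can be coupled with $\mu$ so that no mass moves by more than $\eta$. Put

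$$\rho_n^\eta(\mu)=\sup_{\nu\in\mathcal U_\eta(\mu)}\rho_n(\nu).$$

By Proposition 2.1, for $\alpha\le1/8$ no honest band that includes lag zero has width of smaller order than $\rho_n^\eta(\mu)$ throughout this neighbourhood.

## 3 A uniform bound for the variance of a filter

Discard one observation if $n$ is even, and relabel the sample as $X_t$, $|t|<m$. Let $U_{t-1}(\cos\theta)=\sin t\theta/\sin\theta$. Define linear functionals on polynomials of degree at most $m-1$ and $m-2$, respectively, by

$$\xi_+(T_t)=\frac{X_t+X_{-t}}2,\qquad \xi_-(U_{t-1})=\frac{X_t-X_{-t}}2 .$$

We extend them linearly to complex polynomials. Put $d\mu_-=(1-x^2)\,d\mu$. Computing on these bases gives, for real $p$ and $q$,

$$\mathbf E\,\xi_+(p)\xi_+(q)=\int pq\,d\mu,\qquad \mathbf E\,\xi_-(p)\xi_-(q)=\int pq\,d\mu_-,\qquad \mathbf E\,\xi_+(p)\xi_-(q)=0 .$$

Thus $\xi_+$ and $\xi_-$ are independent for every $\mu$. This is the classical splitting of a centrosymmetric matrix (Cantoni and Butler, 1976). We select filters with $\xi_-$ and estimate with $\xi_+$.

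In this section and the next, $\eta$ is a power of two with

$$\eta\le\frac{\alpha}{100n},\qquad\text{and we put}\qquad L=\log(1/\eta),\quad\delta=\eta^3. \tag{3.1}$$

A filter $q$ fitted to the data can have $\xi_-(q)=0$ and a large variance. We therefore use the statistic

$$N(q)=\sup\big\{|\xi_-(p)|:\ \deg p\le\deg q,\ \ |p(x)|\le|q(x+i\delta)|\text{ on }[-1,1]\big\},$$

where $p$ may be complex.

**Proposition 3.1.** *There are absolute constants $C_1,C_2$ with the following property. Put $D=\lceil C_1L^2\rceil$ and $M=C_2L^4$. For every $\mu$, with probability at least $1-\eta$,*

$$\|q\|_{\mu_-}\le e^MN(q)$$

*for all polynomials $q$ with $D\le\deg q\le m-2$ whose roots all lie in $[-1,1]$.*

The factor $e^M$ is large, but only its logarithm enters the final width.

## 4 Estimation of the covariance function

Fix an integer $0\le K\le n/3$ and put $m'=m-K$. Call a pair $(\gamma,y)$, with $|\gamma|\le1$ and $y\ge\delta$, *certified* if there is a monic polynomial $q$ of degree $m'-2$, with all roots in $[-1,1]$, such that

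$$e^MN(q)\le\eta^{13}\,|\xi_-(1)|\,|q(\gamma+iy)|. \tag{4.1}$$

If $m'-2<D$, no pair is certified. To make all choices measurable, we allow only rational $\gamma$, $y$ and roots, and always take the first admissible triple $(\gamma,y,q)$ in a fixed enumeration.

A certified pair gives a polynomial approximation to the logistic step

$$\chi(x)=\frac1{1+e^{-\pi(x-\gamma)/y}}=\frac12+\frac y\pi\sum_{l\text{ odd}}\frac1{x-z_l},\qquad z_l=\gamma+ily,$$

where $l$ and $-l$ are summed together. With $q^*=(1-x^2)q$, set

$$s(x)=\frac12+\frac y\pi\sum_{l\text{ odd}}\frac{1-q^*(x)/q^*(z_l)}{x-z_l}. \tag{4.2}$$

This is a real polynomial of degree less than $m'$. This way of approximating a Cauchy kernel is familiar from the moment problem (Akhiezer, 1965).

Divide $[-1,1]$ into *cells* of length $\eta$, closed on the left, the last one also on the right. An interval with endpoints in this grid is a *cut* if it contains $[\gamma-2Ly,\gamma+2Ly]$ for some certified pair.

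Starting from $a_0=-1$, let $a_j$ be the smallest grid point for which $[a_{j-1},a_j]$ is a cut, and let $s_j$ be the corresponding polynomial (4.2). This stops after $J\le2/\eta$ steps, possibly with $J=0$. Put $s_0=1$, $s_{J+1}=0$ and $p_j=s_j-s_{j+1}$ for $0\le j\le J$. Define

$$\widetilde r_k=\sum_{|i-j|\le1}\xi_+(T_kp_i)\,\xi_+(p_j),\qquad \widetilde\tau^2=\sum_j\xi_+(p_j)^4 .$$

To describe the accuracy of $\widetilde r_k$, let $\Delta_j=[a_{j-1},a_j)$ for $1\le j\le J$, let $\Delta_{J+1}=[a_J,1]$, and put $\tau^2=\sum_j\mu(\Delta_j)^2$.

**Proposition 4.1.** *There is an event determined by $\xi_-$, of probability at least $1-2\eta$, on which*

$$\mathbf P\Big(\max_{k\le K}|\widetilde r_k-r_k|>CL\tau\,\Big|\,\xi_-\Big)\le\eta,\qquad \mathbf P\big(\widetilde\tau<c\alpha^2\tau\,|\,\xi_-\big)\le\frac\alpha2,\qquad \mathbf E(\widetilde\tau^2\,|\,\xi_-)\le27\tau^2 .$$

**Proposition 4.2.** *With probability at least $1-2\eta$, we have $\tau\le CL^3\rho^\eta_{n-2K}(\mu)$.*

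## 5 Confidence band for the covariance function

Let $I_k(\alpha,\eta)$ be the interval with centre $\widetilde r_k$ and half width $C_3\alpha^{-2}L\widetilde\tau$, where $C_3$ is a sufficiently large absolute constant. To remove the parameter $\eta$, let $\eta_0$ be the largest power of two not exceeding $\alpha/(100n)$, and put

$$I_k=\bigcap_{l\ge1}I_k(\alpha_l,\eta_l),\qquad \alpha_l=\frac\alpha{2l^2},\quad\eta_l=\eta_0^{2^l}.$$

These intervals depend only on the data, $K$ and $\alpha$. Write $w=\max_{k\le K}|I_k|$ for the width of the band.

**Theorem 5.1.** *Let $n\ge2$, $K\le n/3$ and $\alpha\in(0,1)$. For every zero mean stationary Gaussian sequence,*

$$\mathbf P\big(r_k\in I_k\text{ for all }k\le K\big)\ge1-\alpha .$$

*Moreover, for every $\eta\in(0,1]$,*

$$\mathbf P\Big(w\le C_\alpha\log^5(n/\eta)\,\rho^\eta_{n-2K}(\mu)\Big)\ge1-\alpha,$$

*where $C_\alpha$ depends only on $\alpha$.*

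If $\mu$ has at least $m$ support points, define its Markov constant by

$$\kappa_n=\sup\{\|p'\|_\mu/\|p\|_\mu:\ p\ne0,\ \deg p<m\}.$$

**Theorem 5.2.** *For every such $\mu$, the same band satisfies*

$$\mathbf P\Big(w\le C_\alpha\log^5(n+\kappa_n)\,\rho_{n-2K}(\mu)\Big)\ge1-\alpha .$$

For $K=0$ this matches Proposition 2.1 at the process itself, up to the logarithm. For $K>0$ it matches the lower bound for a sample of size $n-2K\ge n/3$. The comparison concerns the width of the whole band, not each lag separately.

**Remark 5.1.** The constant $\kappa_n$ can be polynomial in $n$ even when the covariance matrix is exponentially ill conditioned. Suppose that $\mu$ is supported on a union of intervals of length at least $n^{-A}$, and that $d\mu\ge n^{-A}r_0\,dx$ on them. Then (7.5) below gives $\kappa_n\le2n^{3+2A}$. This covers every spectral density that is bounded away from zero, with or without long memory and spectral lines. It also allows gaps in the spectrum.

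Some correction to $\rho_n(\mu)$ is necessary, and no power of $\log n$ alone can provide it.

**Theorem 5.3.** *Let $\alpha\le1/8$ and let $n$ exceed an absolute constant. For every honest interval $I$ for $r_0$ there is a $\mu$ with infinite support and $1\le r_0\le2$ such that*

$$\rho_n(\mu)\le Cn^{-1/2}\qquad\text{and}\qquad\mathbf P_\mu(|I|\ge1)\ge1/2 .$$

## 6 Examples

Take $K=\lfloor n/3\rfloor$. Each bound on $w$ below holds with probability at least $1-\alpha$ for all large $n$. In this section and its proofs, constants may depend on $\alpha$ and the model. The band is the same in all three examples.

The first model has long memory, caused by poles at the edges of a frequency band.

**Proposition 6.1.** *Let $d\mu=(b^2-x^2)^{-2d}dx$ on $(-b,b)$, with $0<b<1$ and $1/4<d<1/2$. Put $\beta=\min(1/2,\,2-4d)$. Then*

$$\sigma_0\ge cn^{-(1-2d)},\qquad\rho_n\ge cn^{-\beta},\qquad w\le Cn^{-\beta}\log^6n .$$

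For singular spectra the gain can be almost as large as possible.

**Proposition 6.2.** *For every $\varepsilon>0$ there is a fixed $\mu$ without atoms such that $\sigma_0\ge cn^{-\varepsilon}$ and $w\le Cn^{-1/2+\varepsilon}$.*

Finally, let $X_t=Y(t/n)$, where $Y$ is a zero mean stationary Gaussian process on the line with spectral density $f$. Now $\widehat r_0$ converges to the random variable $\int_0^1Y^2$ and is inconsistent. For smooth processes on a fixed domain, Xu and Stein (2017) and Dette and Zhigljavsky (2021) study variance estimation when the form of the covariance is known. Our band does not use that knowledge.

**Proposition 6.3.** *If $f(\omega)\le Ae^{-b|\omega|^a}$ with $a>1$ and $A,b>0$, then*

$$w\le Cn^{-(1-1/a)/2}\log^5n .$$

*For the squared exponential model $f(\omega)=Ae^{-b\omega^2}$ we also have $\rho_n\ge cn^{-1/4}$, so the exponent $1/4$ is optimal.*

## 7 Proofs

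### Facts about polynomials

Let $\nu$ have at least $m$ support points, with Gauss nodes $x_1<\dots<x_m$ and weights $\lambda_j$. The Lagrange polynomials $\ell_j$ of these nodes satisfy $\int\ell_i\ell_j\,d\nu=\lambda_j\mathbf 1_{\{i=j\}}$. The nodes divide $[-1,1]$ into disjoint intervals $\Gamma_0,\dots,\Gamma_m$. With $\ell_0=\ell_{m+1}=0$, an inequality of Erdős and Turán (1940) states that

$$\ell_j+\ell_{j+1}\ge1\quad\text{on }\Gamma_j. \tag{7.1}$$

This is clear on the two end intervals. For $x=(1-t)x_j+tx_{j+1}$, the sum equals $(1-t)Q(x)/Q(x_j)+tQ(x)/Q(x_{j+1})$, where $Q(x)=\prod_{i\ne j,j+1}|x-x_i|$. It is at least one by the arithmetic-geometric mean inequality and the concavity of $\log Q$ on $\Gamma_j$.

Suppose that $\|p\|_\mu^2\le A\|p\|_\nu^2$ whenever $\deg p<m$. Then (7.1) gives $\mu(\Gamma_j)\le A(\lambda_j+\lambda_{j+1})$, with $\lambda_0=\lambda_{m+1}=0$. The same holds for the Gauss quadrature of $\mu$, and hence

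$$\rho_n(\mu)\le2A\rho_n(\nu). \tag{7.2}$$

Taking $\mu=\nu$ in the first bound gives

$$\sum_x\nu(\{x\})^2\le\sum_j\nu(\Gamma_j)^2\le4\rho_n^2(\nu). \tag{7.3}$$

The resulting bound on the atoms is trivial if $\nu$ has fewer than $m$ support points. Since $\lambda_jp(x_j)^2\le\|p\|_\nu^2$, every $\nu$ also satisfies

$$\rho_n^2(\nu)\le\nu([-1,1])\sup_{|x_0|\le1}\ \inf_{\deg p<m}\frac{\|p\|_\nu^2}{p(x_0)^2}. \tag{7.4}$$

For an interval $B$ and $\deg p<m$, the inequalities of Markov and Nikolskii read

$$\sup_B|p'|\le\frac{2m^2}{|B|}\sup_B|p|,\qquad\sup_Bp^2\le\frac{m^2}{|B|}\int_Bp^2. \tag{7.5}$$

We also use two standard bounds for the Legendre Christoffel function (see Nevai, 1986). If $\nu$ is the uniform probability on an interval, the infimum in (7.4) is at most $C/m$ at every real $x_0$, and at least $c/m$ at the midpoint.

### Proof of Proposition 2.1

Write the Gauss nodes as $x_j=\cos\theta_j$. Since $2m-1\ge n-1$, the sample has the law of

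$$\sum_j\sqrt{\lambda_j}\,(Z_j\cos t\theta_j+Z_j'\sin t\theta_j),\qquad 0\le t<n,$$

with independent standard normal $Z_j,Z'_j$. This is a representation of the kind used by Pisarenko (1973).

Replace $\lambda_j$ by $\lambda_j(1+\varepsilon_j)$, where $\varepsilon_j=\lambda_j/(2\rho_n)$. The new sequence is stationary, with variance $r_0+\rho_n/2$. Its Kullback–Leibler divergence from the old one is at most $\sum_j(\varepsilon_j-\log(1+\varepsilon_j))\le1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. So under $\mu$, the interval contains both variances with probability at least $3/4-2\alpha$. ∎

### Proof of Proposition 2.2

For any spectral measure $F$ on the circle with covariances $r_0,\dots,r_{n-1}$,

$$\sigma_0^2=2\iint\Big|\frac1n\sum_{t=0}^{n-1}e^{it(\theta-\theta')}\Big|^2dF(\theta)\,dF(\theta'). \tag{7.6}$$

Take the $F$ corresponding to the Gauss quadrature. It has at most $n+1$ atoms, and the sum of their squares is at most $\rho_n^2$. Divide the circle into $7n$ equal arcs $B$. The kernel in (7.6) is at most $C/(1+n^2u^2)$ at circular distance $u$, so $\sigma_0^2\le C\sum_BF(B)^2$.

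Suppose that an arc contains $h\ge3$ atoms. There is a unit vector $(c_t)$ such that $P(\theta)=\sum_{t<n}c_te^{it\theta}$ vanishes at all other atoms, and vanishes to order $h-2$ at the centre of the arc. Since $|P^{(j)}|\le n^{j+1/2}$, Taylor's formula gives $|P|\le\sqrt n\,2^{2-h}$ on the arc. Thus $v_{\min}\le\int|P|^2dF\le nr_04^{2-h}$.

Every arc therefore contains at most $C\log(2nr_0/v_{\min})$ atoms. The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Proposition 3.1

Write $\|\cdot\|=\|\cdot\|_{\mu_-}$. We may regard $\xi_-$ as the restriction to polynomials of a real Gaussian white noise $W$ with control measure $\mu_-$. We will transform each $q$ into a polynomial that is close to a multiple of one of a small number of fixed functions.

*Step 1: the fixed functions.* Let $\mathcal G$ consist of the functions

$$G(x)=\mathbf 1_{\{|u|\le1/8\}}\,e^{\psi(u)},\qquad u=\frac{x-x_0}b,\qquad\psi(u)=\sum_{j=1}^{\lceil\log_2m\rceil}\psi_ju^j .$$

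Here $x_0\in\eta^4\mathbb Z\cap[-1,1]$, $b$ is a power of two in $[\delta/2,1]$, and $\psi_j\in\mathbb Z+i\mathbb Z$ with $|\psi_j|\le m+1$. Then $|\mathcal G|\le\Lambda:=e^{C_0L^2}$ for an absolute constant $C_0\ge2$.

For a fixed $G$ we have $\mathbf P(|W(G)|<t\|G\|)\le2t$. On a subspace of dimension at most $m$, the squared norm of the functional $W$ has mean at most $m$. So, outside an event of probability at most $(m+2)/\Lambda\le\eta$,

$$|W(G)|\ge\Lambda^{-2}\|G\|,\qquad|W(p-zG)|\le\Lambda\|p-zG\| \tag{7.7}$$

for all $G\in\mathcal G$, all $z\in\mathbb C$ and all $p$ of degree at most $m-2$. The rest of the argument is deterministic. Put $H=\lceil3C_0L^2\rceil$, so that $4^{-H}\le\Lambda^{-4}$.

*Step 2: moving the roots off the axis.* We may take $q=\prod_a(x-x_a)$. Assign its roots, counted with multiplicity, to dyadic subintervals $B$ of $[-1,1]$, starting with $B=[-1,1]$:

- If $|B|=\delta$, or if $B$ contains fewer than $D$ unassigned roots, assign all of them to $B$ and stop on this branch.
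- Otherwise assign exactly $D$ of them to $B$ and continue with its two halves.

The interval $[-1,1]$ receives exactly $D$ roots. So does every strict ancestor of an interval that receives a root.

If $x_a$ is assigned to $B$, put $z_a=x_a-i|B|$, and let $q_1=\prod_a(x-z_a)$. We claim that on $[-1,1]$

$$|q(x)|\le|q_1(x)|\le e^{CDL^2}|q(x+i\delta)|. \tag{7.8}$$

The first inequality is clear. For the second, consider $\log|q_1(x)/q(x+i\delta)|^2$. Intervals of length $\delta$ contribute nothing. At each of the $O(L)$ other scales, the interval containing $x$ and its two neighbours contribute at most $3D\log(4/\delta^2)$. The remaining intervals of that scale contribute at most $2D\sum_{l\ge1}\log(1+l^{-2})$. This proves (7.8).

*Step 3: localization.* Choose $x_0\in\eta^4\mathbb Z\cap[-1,1]$ such that

$$\int_{|x-x_0|\le\eta^4}|q_1|^2d\mu_-\ge\frac{\eta^4}3\|q_1\|^2. \tag{7.9}$$

Let $h$ be the distance from $x_0$ to the nearest zero of $q_1$. Then $\delta\le h<3$, and that zero is assigned to an interval of length at most $h$. If $h<2$, let $B$ be the ancestor of this interval with length in $(h,2h]$. Otherwise let $B=[-1,1]$.

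Put $b=|B|/2$ and $u=(x-x_0)/b$. Then $b\le h\le3b$, so $q_1$ has no zero in the complex disc $|u|<1$. The $D$ zeros assigned to $B$ satisfy $\operatorname{Im}z_a=-2b$ and $|x_a-x_0|\le5b$. For these zeros put $g_a(x)=(x-z_a)/(x_0-z_a)$. For real $x$,

$$|g_a|\ge\frac{1+|u|}{24},\qquad\frac{|\operatorname{Im}g_a|}{|g_a|}=\frac{2b\,|x-x_0|}{|x_0-z_a|\,|x-z_a|}\ge\frac{|u|}{3(6+|u|)}. \tag{7.10}$$

Split these zeros into a set $A'$ of size $H$ and a set $A''$ of size $D-H$. Define

$$q_2=q_1\prod_{a\in A'}\frac1{g_a}\prod_{a\in A''}\frac{\operatorname{Re}g_a}{g_a},$$

where $\operatorname{Re}g_a$ denotes the polynomial $1+(x-x_0)\operatorname{Re}\,(x_0-z_a)^{-1}$. Then $q_2$ is a polynomial of degree at most $\deg q-H$. It satisfies $q_2(x_0)=q_1(x_0)$ and has no zero in $|u|<1$.

*Step 4: rounding.* In this disc, $q_2=q_1(x_0)e^{\varphi(u)}$ with $\varphi=\sum_{j\ge1}\varphi_ju^j$ and $|\varphi_j|\le m$. Choose $\psi$ as in Step 1 with $|\psi_j-\varphi_j|\le1$, and let $G$ be the corresponding member of $\mathcal G$. Then $|\psi-\varphi|\le2$ for $|u|\le1/2$.

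Let $Q$ be the Taylor polynomial of degree $H$ of $e^{\psi-\varphi}$. By Cauchy's estimate its $j$th coefficient is at most $e^22^j$ in modulus. Put

$$p=q_2\,Q(u),\qquad G_1=q_1(x_0)G .$$

Then $\deg p\le\deg q$. Since $|Q|\le e^22^H(1+|u|)^H$, the first bound in (7.10) gives

$$|p|\le e^248^H|q_1|\quad\text{on }[-1,1]. \tag{7.11}$$

For $|u|>1/8$, the second bound in (7.10) supplies the extra factor $(1-147^{-2})^{(D-H)/2}$. We fix $C_1$ so large that $|p|\le4^{-H}|q_1|$ there. For $|u|\le1/8$, the Taylor remainder gives $|p-G_1|\le e^44^{-H}|G_1|$.

On the interval in (7.9) we have $m|u|\le1/50$, so $|q_1|\le2|q_1(x_0)|$ and $|G|\ge1/2$ there. Hence $\|q_1\|\le\eta^{-3}\|G_1\|$. Combining these bounds,

$$\|p-G_1\|\le4^{-H}(e^4+\eta^{-3})\|G_1\|\le\tfrac12\Lambda^{-3}\|G_1\| .$$

Now (7.7) yields

$$|W(p)|\ge\tfrac12\Lambda^{-2}\|G_1\|\ge\tfrac12\Lambda^{-2}\eta^3\|q\| .$$

On the other hand, (7.8) and (7.11) show that $|W(p)|\le e^{CL^4}N(q)$. The assertion follows for large $C_2$. ∎

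### Proof of Proposition 4.1

Consider the event on which Proposition 3.1 holds and $|\xi_-(1)|\le\sqrt{r_0}/\eta$. Its probability is at least $1-2\eta$. Fix $\xi_-$ in this event.

Let $(\gamma,y,q)$ satisfy (4.1). Since $q$ has real roots, $|q^*(z_l)|\ge l^2y^2|q(\gamma+iy)|$. Also $|x-z_l|\ge|l|y$. Subtracting the series for $\chi$ and $s$ gives

$$|s(x)-\chi(x)|\le\frac{|q^*(x)|}{\delta^2|q(\gamma+iy)|}.$$

As $\|q^*\|_\mu\le\|q\|_{\mu_-}\le e^MN(q)$, condition (4.1) implies $\|s-\chi\|_\mu\le\eta^6\sqrt{r_0}$.

Let $\chi_j$ equal the $j$th logistic step on $\Delta_j$, zero to the left of $\Delta_j$, and one to its right. This changes the step by at most $e^{-2\pi L}\le\eta^6$. Put $\chi_0=1$, $\chi_{J+1}=0$ and $\phi_j=\chi_j-\chi_{j+1}$. The functions $\phi_j$ are nonnegative and sum to one. Each $\phi_j$ vanishes outside $\Delta_j\cup\Delta_{j+1}$, where $\Delta_0=\emptyset$. Moreover,

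$$\|p_j-\phi_j\|_\mu\le4\eta^6\sqrt{r_0},\qquad\tau\ge r_0/\sqrt{J+1}\ge\eta r_0. \tag{7.12}$$

By independence, conditioning does not change the law of $\xi_+$. Extend $\xi_+$ to a white noise with control measure $\mu$, and let $r_k^*$ be $\widetilde r_k$ with each $p_j$ replaced by $\phi_j$. This is a quadratic form with kernel

$$T_k(x)\sum_{|i-j|\le1}\phi_i(x)\phi_j(x').$$

The kernel equals $T_k$ on the diagonal and is bounded by one. It vanishes on $\Delta_i\times\Delta_j$ when $|i-j|>2$. Hence $\mathbf Er_k^*=r_k$ and $\operatorname{Var}r_k^*\le10\tau^2$.

By (7.12), $\widetilde r_k-r_k^*$ is a sum of at most $9/\eta$ terms, each with $L^2(\mathbf P)$ norm at most $C\eta^6r_0$. So $\mathbf E(\widetilde r_k-r_k)^2\le C\tau^2$. A polynomial $Z$ of degree two in Gaussian variables satisfies $\|Z\|_{L^t}\le(t-1)\|Z\|_{L^2}$ for $t\ge2$ (Janson, 1997, Chapter 5). With $t=2L$ this gives $\mathbf P(|\widetilde r_k-r_k|>CL\tau)\le\eta^2$. Summing over $k$ proves the first assertion.

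Next,

$$\|\phi_j\|_\mu^2\le\mu(\Delta_j)+\mu(\Delta_{j+1}),\qquad\mu(\Delta_j)\le2\|\phi_{j-1}\|_\mu^2+2\|\phi_j\|_\mu^2 .$$

With $v_j=\|p_j\|_\mu^2$, these bounds and (7.12) give $\tau^2/25\le\sum v_j^2\le9\tau^2$. The third assertion follows, because $\mathbf E\widetilde\tau^2=3\sum v_j^2$.

Finally, $\mathbf P(|\xi_+(p_j)|<\alpha\sqrt{v_j}/4)\le\alpha/4$ for each $j$. By Markov's inequality, with probability at least $1-\alpha/2$ the indices for which this occurs carry at most half of $\sum v_j^2$. In that case $\widetilde\tau^2\ge\frac12(\alpha/4)^4\sum v_j^2$, which proves the second assertion. ∎

### Proof of Proposition 4.2

Write $\rho=\rho^\eta_{n-2K}(\mu)$. Moving the mass of each cell to its midpoint gives a member of $\mathcal U_\eta(\mu)$. So (7.3) implies

$$\sum_{\text{cells }B}\mu(B)^2\le4\rho^2. \tag{7.13}$$

If the two end cells together carry at least half of the mass, then $\tau\le r_0\le8\rho$ and we are done. Otherwise $\mu_-$ has mass at least $\eta r_0/2$. Then, with probability at least $1-2\eta$,

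$$|\xi_-(1)|\ge\eta^2\sqrt{r_0},\qquad|\xi_-(p)|\le\eta^{-1}\|p\|_\mu\quad\text{whenever }\deg p\le m-2 .$$

We work on this event. Let $\nu\in\mathcal U_\eta(\mu)$ be obtained by spreading the mass of each cell uniformly over that cell. Below, *nodes* means the $m'$ Gauss nodes of $\nu$.

*Step 1: many nodes give a certified pair.* Let $\gamma\in[-1,1]$ and $y\ge\delta$ be rational. Suppose that $[\gamma-y,\gamma+y]$ contains at least $n_1=\lceil C_4L^4\rceil$ nodes, where $C_4$ is large. In particular $m'-2\ge D$.

By (7.1), some Lagrange polynomial $\ell$ of the nodes has $|\ell(\gamma)|\ge1/2$. Taylor's formula and (7.5), applied on each cell, give

$$\|\ell(\cdot+i\delta)\|_\mu\le e^{2m^2\delta/\eta}\,m\,\|\ell\|_\nu\le\sqrt{r_0}/\eta .$$

Divide $\ell$ by one of its factors $x-x_a$ to obtain a polynomial $q$ of degree $m'-2$. Then

$$N(q)\le\eta^{-1}\|q(\cdot+i\delta)\|_\mu\le\eta^{-5}\sqrt{r_0}.$$

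Also $|q(\gamma)|\ge1/4$, and each root within distance $y$ of $\gamma$ contributes a factor of at least $\sqrt2$ to $|q(\gamma+iy)/q(\gamma)|$. The other roots contribute factors of at least one. Therefore

$$|q(\gamma+iy)|\ge\tfrac14\,2^{(n_1-2)/2}\ge4e^M\eta^{-20}$$

for large $C_4$. So (4.1) holds with a factor of four to spare. By continuity of these bounds we can make the roots rational, and (4.1) is unchanged when $q$ is made monic. Thus $(\gamma,y)$ is certified.

*Step 2: many nodes give a cut.* Let $[a,b]$ be a grid interval. We can cover $[a+\eta,b-\eta]$ by at most $CL^2$ intervals $[\gamma-y,\gamma+y]$ with rational $\gamma$ and $y\ge\delta$ such that $[\gamma-2Ly,\gamma+2Ly]\subset[a,b]$. To do so, take $y$ between $1/(4L)$ and $1/(2L)$ times the distance from $\gamma$ to the nearer endpoint. Let these distances grow from $\eta$ geometrically with ratio $1+c/L$.

By Step 1 and the pigeonhole principle, $[a,b]$ is a cut whenever $[a+\eta,b-\eta]$ contains at least $n_2=\lceil CL^6\rceil$ nodes.

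*Step 3: summation.* For $j\le J$, the interval $[a_{j-1},a_j-\eta]$ is not a cut, and neither is $[a_J,1]$. So each $\Delta_j$ is covered by three of the cells that meet it and an interval $\Delta_j'\subset\Delta_j$ that is a union of cells and contains fewer than $n_2$ nodes.

We have $\mu(\Delta'_j)=\nu(\Delta_j')$, and $\Delta_j'$ meets at most $n_2$ of the intervals $\Gamma_i$. By the Cauchy–Schwarz inequality and (7.3),

$$\sum_j\nu(\Delta'_j)^2\le n_2\sum_{i,j}\nu(\Delta_j'\cap\Gamma_i)^2\le n_2\sum_i\nu(\Gamma_i)^2\le4n_2\rho^2 .$$

Each cell meets at most two of the $\Delta_j$. Together with (7.13) this gives $\tau^2\le CL^6\rho^2$. ∎

### Proof of Theorem 5.1

Let $(\alpha,\eta)$ satisfy (3.1). By Proposition 4.1, for large $C_3$ the band $I_k(\alpha,\eta)$ fails to cover with probability at most $3\eta+\alpha/2\le\alpha$. By Propositions 4.1 and 4.2 and Markov's inequality, its width exceeds

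$$C\alpha^{-5/2}L^4\rho^\eta_{n-2K}(\mu) \tag{7.14}$$

with probability at most $4\eta+\alpha/2\le\alpha$.

Each pair $(\alpha_l,\eta_l)$ satisfies (3.1), and $\sum\alpha_l<\alpha$. This proves the coverage statement.

Given $\eta\in(0,1]$, take the least $l\ge1$ with $\eta_l\le\eta$. Then $L_l=\log(1/\eta_l)\le C_\alpha\log(n/\eta)$, and $\alpha_l^{-5/2}\le C_\alpha l^5\le C_\alpha' L_l$. The width statement follows from (7.14) for this pair, since $\rho^\eta_{n-2K}$ is nondecreasing in $\eta$. ∎

### Proof of Theorem 5.2

Take $\eta=1/(1+\kappa_n)$. For $\nu\in\mathcal U_\eta(\mu)$ and $\deg p<m$, Taylor's formula gives

$$\|p\|_\nu\le\sum_{j\ge0}\frac{\eta^j}{j!}\|p^{(j)}\|_\mu\le e\|p\|_\mu .$$

By (7.2), $\rho^\eta_{n-2K}(\mu)\le2e^2\rho_{n-2K}(\mu)$. Now apply Theorem 5.1. ∎

### Proof of Theorem 5.3

Put $h=2\lceil(m+1)/3\rceil$, which is at most $3m/4$ for large $n$. Let $y_1,\dots,y_h$ be independent and uniform on $[-1,0]$. Let $u_\varepsilon$ be the uniform probability on $[1-\varepsilon,1]$, where $\varepsilon\le m^{-2}$. Consider

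$$\mu_v=v\,u_\varepsilon+m^{-4}\sum_{j=1}^h\delta_{y_j},\qquad v=1,2 .$$

We first bound $\rho_n(\mu_1)$ by (7.4). For $x_0<1-1/(2m)$, the polynomial $1-x$ gives a ratio of at most $C/m$. For the other $x_0$, multiply $\prod_j(x-y_j)$ by the extremal polynomial of degree less than $m-h$ for $u_\varepsilon$ at $x_0$. The product $\prod_j(x-y_j)$ varies by a factor of at most two on $[1-1/(2m),1]$, so the ratio is again at most $C/m$. Thus $\rho_n(\mu_1)\le Cn^{-1/2}$ for every choice of the $y_j$.

Now average over the $y_j$. At times $|t|\le m$, the atoms contribute a vector whose even and odd parts are

$$\Big(\sum_jb_jT_t(y_j)\Big)_{0\le t\le m},\qquad\Big(\sum_jb_j'U_{t-1}(y_j)\Big)_{1\le t\le m},$$

where $(b,b',y)$ has a joint density. Consider this polynomial map at a point with distinct $y_j$, with $(b_j,b'_j)=(1,0)$ for half of the indices and $(0,1)$ for the rest. Its differential is onto there, because a polynomial of degree at most $m$ with $3h/2>m$ zeros, counted with multiplicity, vanishes. The differential is therefore onto almost everywhere, and the vector has a density.

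As $\varepsilon\to0$, the independent contribution of $vu_\varepsilon$ converges in law to a constant sequence with an $N(0,v)$ value. Convolution with a density turns this into convergence in total variation. The distance between $N(0,1)$ and $N(0,2)$ is less than $1/4$. So for small $\varepsilon$ the two averaged laws are at distance less than $1/4$.

The variances $v+hm^{-4}$ do not depend on the $y_j$ and differ by one. Under the first averaged law, $I$ contains both with probability at least $3/4-2\alpha\ge1/2$. The same then holds for some fixed choice of the $y_j$. ∎

### Proof of Proposition 6.1

By (7.6), $\sigma_0\ge F(B)$ for every arc $B$ of length $1/n$. An arc ending at a pole gives $\sigma_0\ge cn^{-(1-2d)}$.

The Gauss–Jacobi weights are symmetric and satisfy $\lambda_j\asymp j^{1-4d}m^{4d-2}$ for $j\le(m+1)/2$ (Szegő, 1975, §15.3). Summing their squares gives

$$cn^{-\beta}\le\rho_n\le Cn^{-\beta}\sqrt{\log n}.$$

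Theorem 5.2 and Remark 5.1 complete the proof. ∎

### Proof of Proposition 6.2

Let $\Phi(x)=bx^2-b+1$ with $b\ge4$, and write $\Phi^j$ for its iterates. The set $\{|\Phi^j|\le1\}$ consists of $2^j$ intervals of length at most $2b^{-j}$. Let $\mu$ be the probability measure that gives each of them mass $2^{-j}$, for every $j$. It has no atoms, and under $\mu$ the signs of $\Phi^0(x),\Phi^1(x),\dots$ are independent and symmetric.

For $\theta,\theta'\in[0,\pi]$,

$$|\theta-\theta'|\le3|\cos\theta-\cos\theta'|^{1/2}. \tag{7.15}$$

So an interval of level $j$, with $b^j$ a sufficiently large multiple of $n^2$, corresponds to an arc of length at most $1/n$. By (7.6), $\sigma_0\ge cn^{-2\log2/\log b}$.

Now choose $j$ with $2^j\le m'<2^{j+1}$, and put $\eta=(4b)^{-j}$. Given $x_0$, let $e_i\in\{\pm1\}$ be the sign of $\Phi^i(x_0)$, and set

$$p(x)=\prod_{i<j}\frac{1+e_i\Phi^i(x)}2,\qquad\deg p=2^j-1 .$$

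If one iterate of $x_0$ has modulus less than $1-2/b$, all later iterates have modulus greater than one. Hence $p(x_0)\ge\frac12(1-1/b)^j$.

Moving a support point of $\mu$ by at most $\eta$ changes each of its first $j$ iterates by at most $1/b$. After such a move, a factor of $p$ has modulus at most $1+1/b$ if the signs agree, and at most $2/b$ otherwise. Thus for $\nu\in\mathcal U_\eta(\mu)$,

$$\|p\|_\nu^2\le2^{-j}\big((1+1/b)^2+4/b^2\big)^j .$$

By (7.4), $\rho^\eta_{n-2K}\le Cn^{-1/2+\varepsilon/2}$ once $b$ is large. Since $\log(1/\eta)\le C\log n$, Theorem 5.1 gives the result. ∎

### Proof of Proposition 6.3

Here $\mu$ is the image of $f(\omega)\,d\omega$ under $x=\cos(\omega/n)$. Take $\eta=n^{-6}$. By (7.15), a member $\nu$ of $\mathcal U_\eta(\mu)$ arises by moving each $\omega$ to some $\omega'$ with $|\omega'-\omega|\le1/n$.

Put $\Omega=Bn^{1/a}$, with $B\ge1$ large. We show that the infimum in (7.4), with $m'$ in place of $m$, is at most $C\Omega/n$ at every $x_0=\cos\theta_0$, $\theta_0\in[0,\pi]$.

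If $n\theta_0>\Omega$, use $(1-x)^{\lceil a\rceil}$. The ratio is at most $C\Omega^{-4a}\le C/n$, because $f$ has finite moments of all orders.

Otherwise take the largest odd $l\le m'/2$, and put

$$P(\theta)=\Big(\frac{T_l(u)}{lu}\Big)^2,\qquad u=\frac{n\sin(\theta-\theta_0)}{3\Omega}.$$

Then $P(\theta)+P(-\theta)$ is a polynomial in $\cos\theta$ of degree less than $m'$, and it is at least one at $\theta_0$. We have $|T_l(u)|\le\min(1,l|u|)$ for $|u|\le1$, and $|T_l(u)|\le(2|u|)^l$ for $|u|\ge1$. So for large $n$,

$$P(\omega'/n)^2\le\min\Big\{1,\Big(\frac{6\Omega}{l\,|\omega'-n\theta_0|}\Big)^4\Big\}\quad\text{if }|\omega|\le\Omega,\qquad P(\omega'/n)^2\le\Big(\frac{2|\omega|}\Omega\Big)^{2n}\quad\text{if }|\omega|>\Omega .$$

Integrated against $f$, the first range contributes at most $C\Omega/n$. The second contributes at most

$$2A\Omega\int_1^\infty\big(4t^2e^{-bB^at^a}\big)^n\,dt\le C\Omega/n$$

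if $B$ is large. The same bounds hold for $P(-\theta)$. Thus $(\rho^\eta_{n-2K})^2\le Cn^{1/a-1}$, and Theorem 5.1 gives the bound on $w$.

Now let $f(\omega)=Ae^{-b\omega^2}$. Since $\sum_j\lambda_j(1-x_j)=\int(1-x)\,d\mu\le Cn^{-2}$, the nodes $x_j=\cos\theta_j$ with $n\theta_j\le C$ carry at least half of the total weight. It suffices to show that $\lambda_j\ge cn^{-1/2}$ for each of them.

For such a node, $f(n\theta_j+\omega)\ge ce^{-2b\omega^2}$. Substitute $\tan(\omega/(2n))=u/\sqrt n$ for $|u|\le1$. Then $|\omega|\le2\sqrt n\,|u|$ and $d\omega\ge\sqrt n\,du$. Moreover,

$$\ell_j\big(\cos(\theta_j+\omega/n)\big)=R(u)\,(1+u^2/n)^{1-m},$$

where $R$ is a real polynomial of degree at most $n$ with $R(0)=1$. Therefore

$$\lambda_j=\|\ell_j\|_\mu^2\ge c\sqrt n\int_{-1}^1R^2e^{-8bnu^2}du\ge c\sqrt n\int_{-1}^1\Big(R(u)(1-u^2)^{\lceil4bn\rceil}\Big)^2du\ge\frac c{\sqrt n}.$$

The last step is the lower bound for the Legendre Christoffel function at the midpoint. ∎
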